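# Locating a median hyperplane with partial coverage distance: nearly tight approximation bounds for general norms

Claude

*Autonomous unpublished manuscript*

In the median hyperplane problem with partial coverage, each of $m$ weighted points in $\mathbb R^d$ is charged for the part of its distance to the hyperplane that exceeds its coverage radius. We determine, up to a factor $m^\delta$, the worst-case work needed for a $(1+\varepsilon)$-approximation that leaves the radii unchanged. The dimension $d\ge2$ is fixed, real arithmetic has unit cost, and the norm is arbitrary and given by an oracle. For every $\delta>0$ we give a randomized algorithm with running time
$$O\big(m^{\lceil d/2\rceil+\delta}\min\{m,1/\varepsilon\}^{\lfloor d/2\rfloor}\big).$$
We prove, without any complexity hypothesis, that $\Omega(m^{\lceil d/2\rceil}\min\{m,1/\varepsilon\}^{\lfloor d/2\rfloor})$ oracle calls are necessary. For lines in the plane this gives an $O(m^{1+\delta}/\varepsilon)$ algorithm, and it shows that the known exact $O(m^2\log m)$ algorithm is optimal in this model up to the logarithm. Behind these results is an approximate version of the upper bound theorem for polytopes.

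**Keywords** median hyperplane location, partial coverage, finite dominating set, approximation, upper bound theorem, lower bounds

## 1 Introduction

A median hyperplane minimizes the weighted sum of distances to $m$ given points, and a center hyperplane minimizes the largest distance. The first can be computed in roughly $m^d$ time in $\mathbb R^d$ [MT83, KM93, MS98]. For the second, in the Euclidean norm, the known bounds are $O(m\log m)$ in the plane [HT88], $O(m^{3/2+\delta})$ in $\mathbb R^3$ [AS96] and $O(m^{\lceil d/2\rceil})$ in higher dimensions [Cha02].

Partial coverage [BJKS15] connects the two objectives: a demand point pays only for its distance in excess of a radius $r$. Brimberg, Schieweck and Schöbel [BSS13] studied this model for lines in the plane. They found a finite dominating set and an $O(m^2\log m)$ algorithm for arbitrary norms, and they proposed individual radii and higher dimensions as the next steps. Fitting a line to Euclidean discs had been considered in [RT94].

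It is natural to ask whether such an enumeration is necessary, and how much of it can be saved by accepting a small error. Without a threshold, $L_1$ shape fitting has linear-time approximation schemes [Har07]. With a threshold, the optimal value is zero exactly when $r$ is at least the optimal center radius. An approximation within any factor therefore decides the center problem exactly. For point facilities, where the objective is known as hybrid clustering, approximation schemes avoid this obstacle by enlarging the radius [FGI+24, GI25].

We keep the radii fixed and answer both questions for general norms in every fixed dimension. Up to a factor $m^\delta$, the complexity of a $(1+\varepsilon)$-approximation is
$$m^{\lceil d/2\rceil}\min\{m,1/\varepsilon\}^{\lfloor d/2\rfloor}. \tag{1}$$
The problem thus has the exponent $\lceil d/2\rceil$ of the center problem for constant $\varepsilon$, and reaches the exponent $d$ of the median problem at $\varepsilon=1/m$. The algorithm allows arbitrary weights and individual radii. The lower bound holds already for equal radii.

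The geometric core is a statement about sums $g=\sum_j\max\{\ell_j,0\}$ of positive parts of affine functions on $\mathbb R^{d+1}$. For the sums that arise here, (1) is, up to logarithms, the worst-case number of vertices needed by a polytope nested between $\{g\le1\}$ and $\{g\le1+\varepsilon\}$. If the $\ell_j$ are polynomially bounded on $\{g\le1\}$, the answer is (1) with $1/\sqrt\varepsilon$ in place of $1/\varepsilon$. This interpolates between McMullen's upper bound theorem [McM70] and the approximation rate for convex bodies [Dud74, BI75].

Our lower bounds concern algorithms that access the norm through an oracle, as the general algorithm of [BSS13] does. They say nothing about one particular norm, such as the Euclidean one. On the other hand they are unconditional, which matters now that the usual basis for quadratic lower bounds in geometry, the 3SUM hypothesis, has been refuted [AV26]. The full bound (1) uses weights whose ratio is exponential in $\min\{m,1/\varepsilon\}$. For data with $O(\log m)$ bits we prove it with $1/\sqrt\varepsilon$.

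Several of our tools are borrowed. Approximation through shallow levels of an arrangement appears in [Har07, AH08]. We use the sampling and cutting methods of [CS89, Mat92], and our thinning step is a form of sensitivity sampling [LS10]. Products of polygons are a standard source of large shadows [AZ99], and large sections of zonotopes are constructed in [RWZ09]. The main new step in the upper bounds is to regard each term of $g$ as a band of parallel hyperplanes, truncated at the desired accuracy.

Section 2 states the model and the main theorem. Section 3 derives exact and approximate finite dominating sets. Section 4 contains the algorithms, Section 5 the lower bounds, and Section 6 some open questions.

## 2 The hyperplane location problem with partial coverage distance

We are given points $p_1,\dots,p_m\in\mathbb R^d$, weights $w_i>0$, radii $r_i\ge0$, and a norm $\|\cdot\|$ with dual norm $\|\cdot\|^\circ$. The distance from $p$ to $H_{u,c}=\{q:u^Tq=c\}$ is $|u^Tp-c|/\|u\|^\circ$ [Man99]. With $[a]^+=\max\{a,0\}$, the problem is
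$$\text{(MHPC)}\qquad z^*=\min_H f(H),\qquad f(H)=\sum_{i=1}^m w_i[\operatorname{dist}(p_i,H)-r_i]^+ .$$
If the points lie in a hyperplane, that hyperplane is optimal. We therefore assume that they affinely span $\mathbb R^d$. Constants may depend on $d$ and $\delta$, and we put
$$n=d+1,\qquad M=2m,\qquad h=\lceil d/2\rceil=\lfloor n/2\rfloor .$$

For $x=(u,c)\in\mathbb R^n$, let $\ell_1,\dots,\ell_M$ be the affine functions $w_i(\pm(u^Tp_i-c)-r_i)$. Define
$$g(x)=\sum_{j=1}^M[\ell_j(x)]^+,\qquad \nu(x)=\|u\|^\circ,$$
$$L_z=\{x:g(x)\le z\},\qquad P_z=\{x:\ell_j(x)\le z\text{ for all }j\}.$$
The function $g$ is convex and even, and $g(0)=0$. It does not depend on the norm, and $g(x)=f(H_x)$ whenever $\nu(x)=1$.

The sets $L_z\subseteq P_z$ are polytopes, and they contain the origin in their interior if $z>0$. An enclosing simplex is easy to find. For $d+1$ affinely independent demand points, the numbers $u^Tp_i-c$ are coordinates on $\mathbb R^n$, and on $P_z$ they are bounded in absolute value by $r_i+z/w_i$.

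**Lemma 1 (Level sets and the center problem).**

1. *If $\nu(x)\ge1$, then $f(H_x)\le g(x)/\nu(x)$.*
2. *We have $z^*\le z$ if and only if $\max_{L_z}\nu\ge1$.*
3. *Let $z_\infty$ be the least $z\ge0$ with $\max_{P_z}\nu\ge1$. Then $z_\infty\le z^*\le mz_\infty$.*

*Proof.* Convexity and $g(0)=0$ give $f(H_x)=g(x/\nu(x))\le g(x)/\nu(x)$. This proves the first statement and hence the second. The same argument for $\max_j[\ell_j]^+$ shows that $z_\infty=\min_H\max_iw_i[\operatorname{dist}(p_i,H)-r_i]^+$, which gives the third. □

We call a finite set $V$ *$(z,\varepsilon)$-dominating* if
$$L_z\subseteq\operatorname{conv}V\subseteq L_{(1+\varepsilon)z}.$$
Such a set provides a *test for $z$* that is valid for every norm. If some $x\in V$ has $\nu(x)\ge1$, then $f(H_x)\le(1+\varepsilon)z$. Otherwise $\nu<1$ on $L_z$, and so $z^*>z$.

Our machine is a real RAM that can draw uniform random numbers and find roots of polynomials of bounded degree. The *oracle* receives a line in $\mathbb R^d$ and returns the endpoints of its intersection with the dual unit ball, or reports that the intersection is empty. A line through the origin evaluates $\|\cdot\|^\circ$. Solving equation (11) of [BSS13], which is counted there as one step, is one oracle call. In the lower bounds we also allow calls that return the value and a subgradient of either norm.

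**Theorem 2 (Main theorem).** *Fix $d\ge2$ and $\delta>0$, and let $0\le\varepsilon\le1$. In the model just described the following hold.*

1. *A hyperplane $H$ with $f(H)\le(1+\varepsilon)z^*$ can be found, with probability at least $1-1/m$, in expected time $O(m^{\lceil d/2\rceil+\delta}\min\{m,1/\varepsilon\}^{\lfloor d/2\rfloor})$.*
2. *Every algorithm that finds such a hyperplane with probability at least $2/3$, for all instances and norms, makes $\Omega(m^{\lceil d/2\rceil}\min\{m,1/\varepsilon\}^{\lfloor d/2\rfloor})$ oracle calls in expectation on some input with all radii equal to $1$.*

## 3 Properties and finite dominating sets

We begin with the exact problem and extend the incidence property of [BSS13]. A *line of an arrangement* in $\mathbb R^n$ is a one-dimensional intersection of $d$ of its hyperplanes. Put $Z=\{x:\nu(x)\le1\}$.

**Theorem 3 (Incidence property).** *If $z^*>0$, there are a line $\lambda$ of the arrangement of the hyperplanes $\ell_j=0$ and an endpoint $x$ of $\lambda\cap Z$ such that $H_x$ is optimal.*

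*Proof.* By Lemma 1, the maximum of $\nu$ on $L_{z^*}$ is exactly $1$. It is attained at a vertex $x$, and $H_x$ is optimal. Let $F$ be the intersection of the hyperplanes that contain $x$. Near $x$, the function $g$ is affine on $F$. As $x$ is a vertex, $g$ is not constant on any segment with $x$ in its relative interior. Hence $\dim F\le1$.

If $F=\{x\}$, the lines through $x$ span $\mathbb R^n$. One of them crosses a supporting hyperplane of $Z$ at $x$, and this line is as required.

Now let $F$ be a line, and suppose that $x$ is not an endpoint of $F\cap Z$. Then $\nu=1$, and thus $g\ge z^*$, on $F$ near $x$. So $g$ is constant there, a contradiction. □

This gives $O(m^d)$ candidates. To obtain fewer, we cover the level set by simplices on which only a few terms of $g$ are large. For a simplex $\Delta$ write $\sigma_j=\max_\Delta[\ell_j]^+$.

**Lemma 4 (Few heavy terms).** *Let $\Delta_0\supseteq L_1$ be a simplex and let $1\le K\le M$ be an integer. Then $L_1$ can be covered by $O((M/K)^h)$ simplices $\Delta\subseteq\Delta_0$, each of which satisfies $\sum_j\min\{\sigma_j,1/K\}\le3$.*

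*Proof.* We use the shallow cutting lemma [Mat92]. Given $N$ hyperplanes in $\mathbb R^n$ that avoid the origin, and $1\le t\le N$, consider the points separated from the origin by at most $t$ of them. These points can be covered by $O((N/t)^h)$ possibly unbounded simplices, each having an interior that meets at most $t$ of the hyperplanes.

Apply this with $t=KM$ to the $M^2$ hyperplanes
$$\ell_j=i/(KM),\qquad 1\le i,j\le M.$$
A point of $L_1$ satisfies $\ell_j\ge i/(KM)$ for at most $KM$ pairs $(i,j)$, so $L_1$ is covered. Intersect the simplices with $\Delta_0$, triangulate, and keep the simplices $\Delta$ that meet $L_1$.

If $i/(KM)<\sigma_j$, then either the corresponding hyperplane meets the interior of $\Delta$, or $\ell_j\ge i/(KM)$ on all of $\Delta$. There are thus at most $2KM$ such pairs. Each $j$ contributes at least $\min\{KM\sigma_j,M\}-1$ of them. Summing over $j$ and dividing by $KM$ proves the claim. □

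**Theorem 5 (Approximate dominating set).** *Let $z>0$ and $0<\varepsilon\le1$. Let $U\ge2$ satisfy $\sum_j\max_{L_z}|\ell_j|\le Uz$, and put*
$$K=\Big\lceil\min\big\{2m,\ 1/\varepsilon,\ \sqrt{(\log U)/\varepsilon}\big\}\Big\rceil .$$
*There is a $(z,\varepsilon)$-dominating set of size $O(m^{\lceil d/2\rceil}K^{\lfloor d/2\rfloor}\log^d(2K))$.*

*Proof.* Scale the weights so that $z=1$. By John's theorem there is a simplex $\Delta_0\supseteq L_1$ inside a constant multiple of $L_1$. Thus $\sum_j\max_{\Delta_0}|\ell_j|=O(U)$.

Let $\Delta$ be a simplex from Lemma 4. We shall find $O(K\log(2K))$ hyperplanes, including those of the facets of $\Delta$, such that each closed cell $C\subseteq\Delta$ of their arrangement has an affine function $a$ with
$$a\le g\le a+\varepsilon\quad\text{on }C. \tag{2}$$
This suffices. The polytope $C\cap\{a\le1\}$ contains $C\cap L_1$, lies in $L_{1+\varepsilon}$, and has its vertices on lines $\lambda$ of the arrangement. So the endpoints of all segments $\lambda\cap L_{1+\varepsilon}$ form a dominating set, of total size $O((M/K)^h(K\log(2K))^d)$.

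If $K=M$, take all hyperplanes $\ell_j=0$. Otherwise call $j$ *heavy* if $\sigma_j\ge1/K$ and *light* if not. There are at most $3K$ heavy indices, and we include their hyperplanes $\ell_j=0$. The light indices satisfy $\sum\sigma_j\le3$.

For the light terms we use the net theorem [HW87]. For any measure of total mass $O(1)$ on hyperplanes, there is a *net* of $O(K\log(2K))$ hyperplanes such that two points in the same open cell are strictly separated by mass at most $1/K$.

*Case $K\ge1/\varepsilon$.* Take a net for the hyperplanes $\ell_j=t$ with $j$ light and $0<t<\sigma_j$, using Lebesgue measure in $t$. The mass separating $x,y\in\Delta$ is
$$\sum_{j\text{ light}}\big|[\ell_j(x)]^+-[\ell_j(y)]^+\big|.$$
So the light part of $g$ varies by at most $\varepsilon$ on each cell. The heavy part is affine there, and (2) follows.

*Case $\sqrt{(\log U)/\varepsilon}\le K<1/\varepsilon$.* Let $\beta_0,\dots,\beta_n$ be the barycentric coordinates of $\Delta$, each increased by $1/U$. Let $\Delta^+$ be the simplex on which they are nonnegative, and put $\sigma_j^+=\max_{\Delta^+}[\ell_j]^+$. Then $\sigma_j^+\le\sigma_j+O(\max_\Delta|\ell_j|/U)$, so the light $\sigma_j^+$ have sum $O(1)$.

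Take a net for the light hyperplanes $\ell_j=0$ with masses $\sigma_j^+$. With $\alpha=\varepsilon K<1$, add the hyperplanes $\beta_l=(1+\alpha)^i/U$, $i=0,1,\dots$, that meet $\Delta$. Their number is $O((\log U)/\alpha)=O(K)$.

If $x,y$ lie in one cell, then $\beta_l(y)\le(1+\alpha)\beta_l(x)$ for all $l$. Hence $x+(x-y)/\alpha\in\Delta^+$. If $\ell_j(x)>0>\ell_j(y)$, evaluating $\ell_j$ at this point gives
$$|\ell_j(x)-\ell_j(y)|\le\alpha\sigma_j^+ .$$
By symmetry the same holds when the signs are reversed.

Fix a generic point $y$ in the cell, and let $a$ be the sum of those $\ell_j$ that are positive at $y$. For generic $x$ in the cell, $g(x)-a(x)$ is the sum of $|\ell_j(x)|$ over the hyperplanes separating $x$ from $y$. These are light and have mass at most $1/K$. Thus $0\le g(x)-a(x)\le\alpha/K=\varepsilon$, and continuity gives (2). □

## 4 Solution approaches

We repeatedly use that the vertices of $P_z$ can be listed in $O(m\log m+m^h)$ time [Cha93]. For $z=0$ this decides whether $z^*=0$ and, if so, yields an optimal hyperplane. In the rest of this section we assume $z^*>0$.

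### 4.1 Sweeping

**Lemma 6.** *(MHPC) can be solved exactly in $O(m^d\log m)$ time.*

*Proof.* Consider each of the $O(m^{d-1})$ two-dimensional flats cut out by $d-1$ hyperplanes $\ell_j=0$. The other hyperplanes meet it in $O(m)$ lines, and one oracle call per line yields the candidates of Theorem 3. They lie on the boundary of a planar convex set. After sorting them along this boundary, each $\ell_j$ is positive on a cyclic interval, which is found by binary search. Prefix sums of the coefficients then give $g$ at all candidates, in $O(m\log m)$ time per flat. □

### 4.2 A starting value

**Lemma 7.** *For every $\delta>0$, the value $z_\infty$ can be computed in expected time $O(m^{h+\delta})$.*

*Proof.* The function $z\mapsto\max_{P_z}\nu$ is continuous and strictly increasing. Listing the vertices of $P_z$ therefore compares a given $z$ with $z_\infty$. We apply parametric search [Meg83] to the following standard way of triangulating $P_z$ [CS89].

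Let $\rho=\lceil M^\gamma\rceil$ for a small constant $\gamma>0$, and start with an enclosing simplex. Given a simplex, sample $\rho$ of the constraints whose hyperplanes cross its interior, or take all of them if there are fewer. Intersect the simplex with these halfspaces by brute force, and triangulate the result into $O(\rho^h)$ simplices. Discard those whose whole interior violates a constraint, and recurse on the others.

With high probability, each step reduces the number of crossing hyperplanes by a factor $\Omega(\rho/\log M)$. We repeat the step if it does not. The depth is thus constant, the expected work is $M^{h+O(\gamma)}$, and the expected number of parallel rounds is $M^{O(\gamma)}$. Since the depth is constant, every branch depends on the sign of a polynomial of bounded degree in $z$.

Simulate this procedure at the unknown value $z_\infty$, resolving each round by binary search among the roots. Either $z_\infty$ occurs as a root, or we obtain the vertices of the triangulation as rational functions of $z$ on an open interval around $z_\infty$.

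In the latter case, some vertex $x(z)$ of $P_z$ moves affinely in $z$ and satisfies $\nu(x(z))>1$ along a sequence $z\downarrow z_\infty$. It coincides with one of the computed functions, and $\nu(x(z_\infty))\le1$. So $z_\infty$ is an endpoint of $\{z:\nu(x(z))\le1\}$. We find these endpoints by one oracle call for each computed function that is affine, and finish with a binary search. Choosing $\gamma$ small proves the bound. □

### 4.3 Cutting and thinning

We now compute a dominating set in time close to the bound (1). We cannot afford to evaluate all terms of $g$ on each simplex. Instead we subdivide recursively and replace $g$ by a shorter sum at every step.

Scale the weights so that $z=1$, let $0<\varepsilon\le1/3$, and put $K=1/\varepsilon$. A *piece* is a simplex $\Delta$ together with a function
$$g_\Delta=a+\sum_{j\in I}[\ell_j]^+ .$$
Here $a$ is affine and nonnegative on $\Delta$. Each $\ell_j$ now denotes a positive multiple of the original function, and it takes both signs on $\Delta$. With $\sigma_j=\max_\Delta\ell_j$, the *mass* of the piece is
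$$\kappa=\sum_{j\in I}\min\{1,K\sigma_j\}.$$
If $\kappa<1$, then $\sum_j\sigma_j<\varepsilon$, and hence
$$a\le g_\Delta\le a+\varepsilon\quad\text{on }\Delta. \tag{3}$$
To *restrict* a piece to a smaller simplex, we delete the terms that are nonpositive there and add the nonnegative ones to $a$.

Put $J=\lceil\log_2M\rceil+3$ and $\Lambda=C_0\log^3M$.

**Lemma 8 (Thinning).** *Let $c$ be a constant and let $C_0$ be large enough. In expected time $O(|I|)$, a piece of mass $\kappa\ge1$ can be replaced by a piece on the same simplex with mass $\kappa'\in[\kappa/2,2\kappa]$ and at most $2\Lambda\kappa'\min\{\kappa',K\}$ terms. With probability at least $1-M^{-c}$, its function $g'_\Delta$ satisfies*
$$|g'_\Delta-g_\Delta|\le\frac{\varepsilon}{2J}(1+g_\Delta)\quad\text{on }\Delta. \tag{4}$$

*Proof.* Let $\Theta=\Lambda\min\{\kappa,K\}$. Keep each term independently with probability $\pi_j=\min\{1,\Theta K\sigma_j\}$, and divide it by $\pi_j$ if it is kept. Only the terms with $\pi_j<1$ are random. Such a term, if kept, has maximum $\varepsilon/\Theta\le\varepsilon/\Lambda$ and mass $1/\Theta$.

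The new mass has expectation $\kappa$. By Bernstein's inequality it lies in $[\kappa/2,2\kappa]$ except with probability $e^{-\Omega(\Lambda)}$, and we repeat until it does. Every remaining term has mass at least $1/\Theta$, which bounds the number of terms.

Fix $x\in\Delta$. Before sampling, the random terms have total value at most
$$\min\{\varepsilon\kappa,g_\Delta(x)\}\le\varepsilon\min\{\kappa,K\}(1+g_\Delta(x)).$$
In one trial, $g'_\Delta(x)$ therefore has mean $g_\Delta(x)$ and variance at most $\varepsilon^2(1+g_\Delta(x))/\Lambda$. By Bernstein's inequality, (4) fails at $x$ with probability at most $2\exp(-\Lambda/(12J^2))$.

Both functions are affine on each cell into which the hyperplanes $\ell_j=0$ divide $\Delta$. A union bound over the $O(M^n)$ vertices of these cells proves (4). Conditioning on the mass at most doubles the failure probability. □

Let $z_0=1+3\varepsilon\le2$. We call a subsimplex of a piece *undecided* if $g_\Delta$ takes values both below and above $z_0$ on it. This can be checked in $O(|I|)$ time. The maximum is attained at a vertex, and the minimum is given by a linear program of the type solved in [Zem84].

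**Lemma 9 (Cutting).** *For every $\delta>0$ there are constants $q\ge2$ and $\rho$ with the following property. In expected time $O(|I|)$, a piece of mass $\kappa>0$ can be divided into $O(1)$ simplices whose restricted pieces have mass at most $\kappa/(2q)$. At most $\frac12q^{d+\delta}$ of them are undecided. If $\kappa\ge2\rho K$, at most $\frac12q^{h+\delta}$ are undecided.*

*Proof.* Consider the halfspaces
$$\{\ell_j>t\},\qquad j\in I,\quad 0<t<\min\{\sigma_j,\varepsilon\},$$
with Lebesgue measure in $t$. Their total measure is $\varepsilon\kappa$. Draw $\rho$ of them independently. Almost surely their boundaries divide $\Delta$ into simple polytopes. Subdivide each of these cells barycentrically, which produces $n!$ simplices for each of its vertices.

By the theorem on relative approximations [HS11], the following hold with probability at least $1/2$, for a constant $C$ depending only on $n$.

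* If an open simplex meets no sampled boundary, the boundaries that meet it make up a fraction at most $C(\log\rho)/\rho$ of the measure.
* If the halfspaces containing a point make up a fraction at most $1/\rho$ of the measure, the point lies in at most $C\log\rho$ sampled halfspaces.

Suppose that $\ell_j$ takes both signs on a subsimplex and has maximum $\sigma'_j$ there. Then all hyperplanes $\ell_j=t$ with $0<t<\min\{\sigma'_j,\varepsilon\}$ meet its interior. The first property thus gives the mass bound with $q=\rho/(2C\log\rho)$.

The interior of an undecided simplex meets the boundary of the convex set $\{g_\Delta\le z_0\}$. In an arrangement of $O(\rho)$ hyperplanes in $\mathbb R^{d+1}$, the cells crossed by a convex surface have total complexity $O(\rho^d\log\rho)$ [APS93]. This bounds the number of undecided simplices.

Now let $\kappa\ge2\rho K$. A point with $g_\Delta\le2$ lies in halfspaces of measure at most $2\le\varepsilon\kappa/\rho$. By the second property, a cell containing an undecided simplex lies in at most $C\log\rho$ sampled halfspaces, and so do its vertices. The number of vertices lying in at most $t\ge1$ halfspaces is $O(\rho^ht^{n-h})$ [CS89]. Hence only $O(\rho^h\log^n\rho)$ simplices are undecided.

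For a large constant $\rho$ these are the claimed bounds. They can be checked in $O(|I|)$ time, and we repeat until they hold. □

**Theorem 10 (Computing a dominating set).** *Let $z>0$, $0<\varepsilon\le1$ and $\delta>0$. In expected time $O(m^{h+\delta}\min\{m,1/\varepsilon\}^{d-h})$ one can compute a set that is $(z,\varepsilon)$-dominating with probability at least $1-m^{-3}$.*

*Proof.* After rescaling, it suffices to compute a $(1,9\varepsilon)$-dominating set for $\varepsilon\le1/3$. Restrict $g$ to a simplex containing $L_1$. This piece has mass at most $M$. Process each piece as follows.

1. If its mass is at least $1$, thin it by Lemma 8.
2. If its mass is now below $1$, output the vertices of $\Delta\cap\{a\le z_0\}$ and stop.
3. Otherwise cut it by Lemma 9. Discard the simplices on which $g_\Delta\ge z_0$ throughout. Output the vertices of the remaining ones on which $g_\Delta\le z_0$ throughout. Restrict the piece to each undecided simplex and recurse.

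*Correctness.* The mass after step 1 decreases by a factor of at least $q$ from parent to child. Each branch therefore contains at most $J$ thinning steps, and the number of pieces is polynomial in $M$. With the stated probability, (4) holds in all thinning steps. Every piece then satisfies
$$(1-\varepsilon)(1+g)\le1+g_\Delta\le(1+\varepsilon)(1+g)\quad\text{on }\Delta .$$
A point $x\in L_1$ has $g_\Delta(x)\le1+2\varepsilon<z_0$ in every piece containing it. It is never discarded, so it lies in the convex hull of the output. Conversely, by (3) every output point has $g_\Delta\le1+4\varepsilon$, and hence $g\le1+9\varepsilon$.

*Running time.* Consider a piece with mass $\kappa\ge1$ after step 1. Its step 3, together with steps 1 and 2 of its children, takes expected time $O(\Lambda\kappa\min\{\kappa,K\})$. We claim that the expected time $T$ for its whole subtree satisfies
$$T\le C_1\Lambda\kappa^{d+\delta}\qquad\text{and}\qquad T\le C_2\Lambda\kappa^{h+\delta}K^{d-h}$$
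for suitable constants $C_1,C_2$.

The first bound follows by induction. There are at most $\frac12q^{d+\delta}$ children, each of mass at most $\kappa/q$, so they use at most half of the bound. The piece itself uses $O(\Lambda\kappa^2)$, and $d\ge2$.

For $\kappa<2\rho K$, the second bound follows from the first. For larger $\kappa$ the same induction applies with $\frac12q^{h+\delta}$ children, because $\kappa K\le\kappa^hK^{d-h}$.

The root has mass at most $2M$ and is prepared in $O(M)$ expected time. The factor $\Lambda$ is absorbed by starting with a smaller $\delta$. □

*Proof of Theorem 2, part 1.* If $\varepsilon\le1/m$, use Lemma 6. Otherwise compute $z_\infty$ by Lemma 7, and consider the values $(1+\varepsilon/3)^iz_\infty/2$, $i=0,1,\dots$, up to the first one exceeding $mz_\infty$. Test a value $z$ by computing a $(z,\varepsilon/3)$-dominating set and evaluating $\nu$ on it.

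By Lemma 1, the first value is below $z^*$, and the test for the last value returns a hyperplane. A binary search with $O(\log m)$ tests finds consecutive values $z<z'$ such that $z<z^*$ and the test for $z'$ returns a hyperplane $H$. Then $f(H)\le(1+\varepsilon/3)^2z^*\le(1+\varepsilon)z^*$. □

## 5 Lower bounds

We construct instances in which a good solution can be hidden in many different places. Let $0\le z_1<z_2$. A *cap* is a set
$$C=\{(u,c)\in L_{z_2}:\Psi_C(u)\ge0\},$$
where $\Psi_C$ is an affine function of $u$ alone. A *cap system* is a family of pairwise disjoint caps, each of which meets $L_{z_1}$ and lies in $\{u_d>0\}$.

**Lemma 11 (Many disjoint caps).** *Let $K$ be an integer with $1\le K\le m/(8h)$. There are instances with at most $m$ points and all radii equal to $1$ that have cap systems of the following kinds.*

* *(a) There are $\Omega(m^hK^{d-h})$ caps, and $z_2/z_1\ge1+1/(9dK)$.*
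* *(b) There are $\Omega(m^hK^{d-h})$ caps, $z_2/z_1\ge1+1/(9dK^2)$, and all data have $O(\log m)$ bits.*
* *(c) There are $\Omega(m^h)$ caps, $z_1=0$, the weights are equal, and all data have $O(\log m)$ bits.*

*Proof.* We build a model function $\gamma$ on $\mathbb R^n$ and then realize it by demand points.

*Step 1: a product of polygons.* Put $e=\lfloor d/2\rfloor+1\ge2$, so that $h+e=n$. Use coordinates $X_1,\dots,X_h,Y_1,\dots,Y_e$. Let $m_1=\lfloor m/2\rfloor$, and let $m_j=\lfloor m/(2h(K+1))\rfloor\ge2$ for $2\le j\le h$. Consider the affine functions
$$\xi_{j,i}=2iX_j-i^2-Y_j\qquad(1\le j\le h,\ 1\le i\le m_j),$$
together with the function $-Y_e$ if $d$ is even. Call a function *lower* if it involves $Y_e$, and *upper* otherwise.

A *corner* $v$ consists of two consecutive functions $\xi_{j,i_j},\xi_{j,i_j+1}$ for each $j$, together with $-Y_e$ if $d$ is even. These $n$ functions are affine coordinates. Let $N_v$ be the box in which they all have absolute value at most $1/(10m)$. The identity
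$$\xi_{j,i+t}=(1-t)\xi_{j,i}+t\xi_{j,i+1}-t(t-1)$$
shows that all other functions are less than $-1$ on $N_v$. In particular, the boxes are pairwise disjoint.

*Step 2: the costs.* Let $\varphi$ be convex and piecewise linear, zero on $(-\infty,0]$, with breakpoints $0=\tau_0<\dots<\tau_K$. Write $\tau_{K+1}=\infty$. We specify $\varphi$ and numbers $\theta_i\ge1$ as follows.

* For (a), let $\tau_i-\tau_{i-1}=4^{-i}$ for $i\le K$, let the slope on $(\tau_{i-1},\tau_i)$ be $4^i$, and put $\theta_i=2\cdot4^i$. Then $\varphi(\tau_i)=i$.
* For (b), let $\tau_i=i$ for $i\le K$, let the slope on $(\tau_{i-1},\tau_i)$ be $i$, and put $\theta_i=i+\frac12$. Then $\varphi(\tau_K)\le K^2$.

In both cases, for $1\le i\le K$,
$$D_i(\zeta):=\varphi(\zeta)-\varphi(\tau_i)-\theta_i(\zeta-\tau_i)\ge\tfrac12|\zeta-\tau_i| .$$
In case (a) we also have $D_i(\zeta)\ge\frac12|\varphi(\zeta)-i|$. Hence in both cases the sets $\{D_i<1/4\}$ are pairwise disjoint.

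Put
$$z=d\varphi(\tau_K),\qquad S=30mz,\qquad S'=(d+1)\theta_KS,\qquad S''=(d+1)\theta_KS'.$$
The function $\xi=\xi_{1,i}$ receives the cost $S[\xi]^+$ for odd $i$ and $S''[\xi]^+$ for even $i$. Every other upper function $\xi$ receives the cost $\varphi(S\xi)$, and every lower function receives $\varphi(S'\xi)$. Let $\gamma$ be the sum of all costs. It is a sum of at most $m$ terms $w[\xi-t]^+$ with $w>0$.

*Step 3: disjoint regions in the model.* Fix a corner $v$ and name its functions $\xi_0,\dots,\xi_d$ as follows. The function $\xi_0$ has cost $S''[\xi_0]^+$, and $\xi_1$ has cost $S[\xi_1]^+$. Both are upper. For $l\ge2$, the function $\xi_l$ has cost $\varphi(S_l\xi_l)$ with $S_l\in\{S,S'\}$, and at least one of these functions is lower.

Choose $k_2,\dots,k_d\in\{1,\dots,K\}$, and define a point $y^*$ by
$$\xi_0=0,\qquad S\xi_1=z-\sum_{l\ge2}\varphi(\tau_{k_l})>0,\qquad S_l\xi_l=\tau_{k_l}\quad(l\ge2).$$
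Since $\tau_K\le z$, we have $y^*\in N_v$, and so $\gamma(y^*)=z$.

Put $\omega_1=S$ and $\omega_l=S_l\theta_{k_l}$ for $l\ge2$. Choose $\omega_0$ so that the upper and the lower $\omega_l$ have equal sums. The choice of $S'$ and $S''$ ensures $S\le\omega_0\le S''-S$. Define
$$\psi=\sum_{l=0}^d\omega_l\big(\xi_l-\xi_l(y^*)\big).$$
Keeping only the costs that belong to $v$, we obtain on all of $\mathbb R^n$
$$\gamma\ \ge\ z+\psi+S|\xi_0|+S[-\xi_1]^++\sum_{l\ge2}D_{k_l}(S_l\xi_l). \tag{5}$$

Consider the region $E=\{\gamma<z+\frac14,\ \psi\ge0\}$. On $E$, each term after $\psi$ in (5) is less than $1/4$, and $S\xi_1\le\gamma<z+1$. Hence $|\xi_l|\le3z/S=1/(10m)$ for all $l$, that is, $E\subseteq N_v$. Moreover, the inequalities $D_{k_l}(S_l\xi_l)<1/4$ determine the indices $k_l$. The regions for different choices of $(v,k_2,\dots,k_d)$ are therefore disjoint. Their number is
$$K^{d-1}\prod_{j=1}^h(m_j-1)=\Omega(m^hK^{d-h}).$$

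For (c), use the functions of Step 1 with $K=1$. Give each the cost $S[\xi]^+$ with $S=10mn$, and put $z=0$. At a corner, let $y^*$ be the point where all $\xi_l$ vanish. Let the upper $\omega_l$ be equal with sum $S/2$, and likewise the lower ones. Then $\gamma\ge\psi+\frac S{2n}\sum_l|\xi_l|$. Again $E\subseteq N_v$, and we obtain $\Omega(m^h)$ disjoint regions.

*Step 4: the demand points.* Change coordinates to $a=Y_1$, $b=Y_e$ and
$$s=(X_1,\dots,X_h,\,Y_2-Y_1,\dots,Y_{e-1}-Y_1)\in\mathbb R^{d-1}.$$
Each upper term of $\gamma$ has the form $w[\mu_0+\mu^Ts-a]^+$, and each lower term has the form $w[\mu_0+\mu^Ts-b]^+$. Because the $\omega_l$ are balanced, every $\psi$ depends only on $s$ and $a+b$.

For a small $\eta>0$, represent each term by the demand point
$$p=\pm(\eta\mu,\ 1+\eta^2\mu_0)$$
with weight $w/\eta^2$ and radius $1$. We take $+$ for upper terms and $-$ for lower terms. Define $\Phi(s,a,b)=(u,c)$ by
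$$u=t(\eta s,1),\qquad c=\tfrac12t\eta^2(a-b),\qquad t=\big(1+\tfrac12\eta^2(a+b)\big)^{-1}.$$
This map is a homeomorphism from $\{t>0\}$ onto $\{u_d>0\}$. It satisfies $1+c=t(1+\eta^2a)$ and $1-c=t(1+\eta^2b)$. For upper and lower points, respectively, we get
$$u^Tp-c-1=t\eta^2(\mu_0+\mu^Ts-a),\qquad c-u^Tp-1=t\eta^2(\mu_0+\mu^Ts-b).$$

Let $W$ be a closed ball containing all boxes $N_v$ in its interior. For small $\eta$, the second affine function of each demand point is negative on $\Phi(W)$. Thus $g\circ\Phi=t\gamma$ on $W$, and $t\to1$ uniformly on $W$ as $\eta\to0$. Furthermore, $t\psi$ is an affine function $\Psi$ of $u$ alone, since
$$t=u_d,\qquad ts=(u_1,\dots,u_{d-1})/\eta,\qquad t(a+b)=2(1-u_d)/\eta^2 .$$

Put $z_2=z+\frac3{16}$. Put $z_1=z+\frac1{16}$ in cases (a) and (b), and $z_1=0$ in case (c). For small $\eta$, the cap $C$ defined by $\Psi$ contains $\Phi(y^*)\in L_{z_1}$, and $C\cap\Phi(W)\subseteq\Phi(E)$. The convex set $C$ therefore meets $\Phi(W)$ but not its boundary. It follows that $C\subseteq\Phi(E)$, and the caps form a cap system.

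The demand points affinely span $\mathbb R^d$. Otherwise $L_{z_2}$ would be invariant under translation along a line, and the bounded set $C$ would contain a ray. In cases (b) and (c), all coefficients and the radius of $W$ are polynomial in $m$. We may then take $1/\eta$ to be an integer polynomial in $m$, which gives the bound on the number of bits. □

The next theorem contains part 2 of Theorem 2.

**Theorem 12 (Lower bounds).** *Let $0\le\varepsilon\le1$ and $N=m^{\lceil d/2\rceil}\min\{m,1/\varepsilon\}^{\lfloor d/2\rfloor}$. There is an instance with at most $m$ points and all radii equal to $1$ for which the following hold.*

1. *For some $z>0$, every $(z,\varepsilon)$-dominating set has $\Omega(N)$ elements.*
2. *Every algorithm that returns a $(1+\varepsilon)$-approximation with probability at least $2/3$ for every norm makes $\Omega(N)$ oracle calls in expectation for some norm.*

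*Both statements hold for data with $O(\log m)$ bits if $1/\varepsilon$ is replaced by $1/\sqrt\varepsilon$ in $N$. Approximation within any finite factor needs $\Omega(m^{\lceil d/2\rceil})$ calls, even for equal weights.*

*Proof.* We may assume that $m$ is large. Apply Lemma 11(a), or (b) for data with $O(\log m)$ bits. Take the largest admissible $K$ for which the stated bound on $z_2/z_1$ exceeds $1+\varepsilon$. If there is no such $K$, and also for the last assertion, use (c). Let $N'$ be the number of caps. It has the required order.

For the first statement take $z=z_1$, or $z=z_2/2$ in case (c). Each $\Psi_C$ is nonnegative somewhere on $L_z$, and hence at some element of a dominating set. That element lies in $C$, and the caps are disjoint.

For the second statement, let $B$ be the projection of $L_{z_2}$ onto the $u$-space. For each cap $C$ put
$$B_C=\{u\in B:\ \Psi_C(u)\le0,\ \Psi_C(-u)\le0\}.$$
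Since $0\notin C$, we have $\Psi_C(0)<0$. So $B$ and all $B_C$ are dual unit balls of norms. As $C$ meets $L_{z_1}$, Lemma 1 gives $z^*\le z_1$ for the norm of $B_C$. For this norm the algorithm must therefore return a hyperplane of cost less than $z_2$.

Normalize such a hyperplane $H_{u,c}$ so that $u\in\partial B_C$. Then $g(u,c)<z_2$, so $u$ is interior to $B$. After a change of sign we thus have $\Psi_C(u)=0$ and $(u,c)\in C$. Since $\Psi_C(0)<0$, the point at which the ray through $(u,c)$ leaves $L_{z_2}$ also belongs to $C$. Consequently, a given hyperplane is an acceptable answer for at most one cap.

Fix the random choices of the algorithm and run it with the oracle for $B$, for at most $Q$ calls. Each answer refers to at most two points of $\partial B$. These are the endpoints of a chord, the point in a queried direction, or a maximizer of a linear function. If these points lie in $B_C$, the answer is valid for $B_C$ as well, and we let the oracle for $B_C$ give it.

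A point $u\in B$ lies outside $B_C$ for at most one cap. Indeed, if $(u,c)\in L_{z_2}$ and $u\notin B_C$, then whichever of $\pm(u,c)$ has positive $u_d$ belongs to $C$. So the run is the same for all but $2Q$ of the balls $B_C$, and its output is acceptable for at most one of them.

For a uniformly random cap, the algorithm thus succeeds within $Q$ calls with probability at most $(2Q+1)/N'$. If its expected number of calls is always at most $Q/6$, Markov's inequality makes this probability at least $1/2$. Hence $Q=\Omega(N')$. □

For the instances with $O(\log m)$ bits, Cramer's rule gives $U=m^{O(1)}$. Theorem 5 is therefore sharp up to logarithmic factors, both for unrestricted and for polynomially bounded $U$.

## 6 Conclusion

For general norms given by an oracle, we have determined the worst-case complexity of approximating the median hyperplane problem with partial coverage, up to a factor $m^\delta$, in every fixed dimension and for all $0\le\varepsilon\le1$. The result covers individual radii and hyperplanes in higher dimensions, two extensions proposed in [BSS13]. The exact problem takes $O(m^d\log m)$ time and needs $\Omega(m^d)$ oracle calls. In the plane, a fixed relative error reduces the quadratic running time to a nearly linear one for arbitrary weights.

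Some questions remain. For polynomially bounded $U$, the smallest dominating sets are governed by $1/\sqrt\varepsilon$, while our running time still involves $1/\varepsilon$. It would be interesting to reach roughly $m/\sqrt\varepsilon$ time in the plane. For a fixed norm our lower bounds do not apply, and in Euclidean three-space one may ask whether the $O(m^{3/2+\delta})$ bound for the center problem can be matched. Finally, our methods depend on the convex function $g$ and do not cover lines in $\mathbb R^3$.
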